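# How Often Can Cross-Validation Recover a Graph? Sharp Ceilings for Exact and Approximate Leave-One-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation is inconsistent for graph selection, but existing bounds leave open whether its success probability can be arbitrarily close to one. We settle this for the graphical lasso. Over all dimensions and all Gaussian models with a missing edge, the supremum of the large-sample probability of exact recovery is $1/2$ for the prediction oracle and $\operatorname{erf}(1)=0.8427\ldots$ for leave-one-out cross-validation. For the approximate cross-validation rule of Lyu, Kolar and Aragam it is $1$, although that rule obeys the dimension-free ceiling $\operatorname{erf}(\kappa)$ at condition number $\kappa$. There are models on which the approximate rule nearly always succeeds while the exact rule nearly always fails. The ceilings need no sparsity or irrepresentability assumption. Their proof rests on an exact identity for the projections of a Gaussian vector onto the dilates of a polytope.

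## 1 Introduction

The graph returned by the graphical lasso is decided by a single penalty, which is often chosen by cross-validation (CV). Since CV rewards prediction, it tends to keep false edges. Inconsistency alone says little about the size of this problem, because it is compatible with a failure probability of $1/2$ and with one of $10^{-9}$.

For least squares over a fixed list of models, leave-one-out CV behaves like AIC [10, 11], which admits a given superfluous variable with limiting probability $\Pr(\chi_1^2>2)\approx0.157$. Less is known along an $\ell_1$ path. Leng et al. [4] study the prediction oracle for orthonormal designs, and Meinshausen and Bühlmann [8] study it for a graph with one edge. Lyu et al. [7] bound the success probability of oracle-tuned neighborhood selection, and their bound is informative for sparse, well-conditioned models.

Recently, Lyu, Kolar and Aragam [6] analyzed an approximate cross-validation (ACV) rule for the graphical lasso. For a Gaussian model with $p$ nodes and $d\ge1$ missing edges, they bound its limiting recovery probability by
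$$\Pr\big(\chi^2_d\le p(p+1)\big).\tag{1}$$
This bound is $1-e^{-\Omega(p^2)}$. They view the failure of ACV as inherited from CV, and they link ACV to the oracle by showing that the two penalties differ by $o_P(1)$.

We ask whether these rules have a ceiling below one that holds for every model, and whether they share it. The AIC calculation does not apply. The path chooses its own one-edge extensions and shrinks their coefficients, and a second false edge may enter before the first has improved the fit. Our contributions are as follows.

1. **An exact result: Limit laws.** We identify the limiting recovery probability of all three rules.
2. **A negative result: A universal ceiling.** In the large-sample limit, leave-one-out CV fails with probability greater than $0.157$ in every Gaussian model with a missing edge. The ceiling $\operatorname{erf}(1)$ is sharp, as is the ceiling $1/2$ for the oracle.
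3. **A positive result: ACV can exceed the ceiling.** We give a dimension-free alternative to (1) in terms of the condition number. Without a bound on the condition number, ACV can succeed with probability arbitrarily close to one.

### 1.1 Problem set-up

Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$. The matrix $\Sigma\succ0$ is fixed and has condition number $\kappa$. Let $G=([p],E)$ be the graph of $\Theta=\Sigma^{-1}$. Throughout, $G$ has $d\ge1$ missing edges.

Write $S_i=X^{(i)}X^{(i)\top}$. Let $S$ be the average of the $S_i$, and let $S_{-i}$ be the average with $S_i$ omitted. With $\ell(\Theta';S')=-\log\det\Theta'+\operatorname{Tr}(S'\Theta')$, the graphical lasso is
$$\widehat\Theta^\lambda=\arg\min_{\Theta'\succ0}\ \ell(\Theta';S)+\lambda\sum_{i,j}|\Theta'_{ij}|.$$
As in [6], the diagonal is penalized. We write $\widehat G^\lambda$ for the graph of $\widehat\Theta^\lambda$, and $\widehat\Theta^\lambda_{-i}$ for the fit based on $S_{-i}$.

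### 1.2 Three rules for graph selection

Let $\Pi$ set to zero all entries outside the support of $\widehat\Theta^\lambda$. The approximate leave-one-out fit of [6] is
$$\widetilde\Theta^\lambda_{-i}=\widehat\Theta^\lambda+\Pi\big[\widehat\Theta^\lambda\,\Pi[S-S_{-i}]\,\widehat\Theta^\lambda\big].$$
The same masking appears in the KLCV criterion of Vujačić et al. [15]. The oracle, CV and ACV scores are, respectively,
$$\ell(\widehat\Theta^\lambda;\Sigma),\qquad \frac1n\sum_i\ell(\widehat\Theta^\lambda_{-i};S_i),\qquad \frac1n\sum_i\ell(\widetilde\Theta^\lambda_{-i};S_i),$$
where $\ell=+\infty$ outside the positive definite cone. Let $\lambda_*,\lambda_{\rm CV},\lambda_{\rm ACV}$ be measurable choices that minimize these scores over $\lambda>0$ to within $n^{-2}$. We study
$$P_\bullet=\lim_{n\to\infty}\Pr\big(\widehat G^{\lambda_\bullet}=G\big),\qquad \bullet\in\{*,{\rm CV},{\rm ACV}\}.$$

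Section 2 shows that these limits exist. Section 3 states the Gaussian identity, Section 4 derives the ceilings, and Section 5 shows that they are sharp. Section 6 gives closed-form examples. Proofs are in the appendices.

## 2 Limit law of the selected graph

Equip the symmetric matrices with $\langle U,V\rangle=\operatorname{Tr}(UV)$ and the standard orthonormal basis $(b_e)$, indexed by unordered pairs including the diagonal. Supports are sets of such pairs. Let $A_G$ be the support of $\Theta$, and let $N$ be its complement. Define
$$\Gamma U=\Sigma U\Sigma,\qquad H=\Gamma^{-1},\qquad \|U\|_H^2=\langle U,HU\rangle .$$
Let $W\sim\mathcal N(0,\Gamma)$, which is standard Gaussian in the $H$-geometry. The subdifferential of the $\ell_1$ norm at $\Theta$ is the box
$$\mathcal Z=\{Z:\ Z_{ij}=\operatorname{sign}\Theta_{ij}\text{ on }A_G,\ \ |Z_{ij}|\le1\text{ on }N\}.$$
For $t\ge0$, let $r_t$ be the $H$-projection of $W$ onto $t\mathcal Z$, and put
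$$u_t=H(W-r_t),\qquad A(t)=A_G\cup\operatorname{supp}u_t,\qquad R(t)=\|r_t\|_H^2 .$$
The matrix $u_t$ is the familiar local limit of the estimator at $\lambda=t\sqrt{2/n}$ [3, 17].

Only $d$ coordinates of $W$ affect the support. Let $\mathbb S_N$ be the space of matrices supported on $N$, with the $H$-geometry. Let $Z_0$ be the point of least $H$-norm in the affine hull of $\mathcal Z$, and set
$$a=\|Z_0\|_H^2>0,\qquad K=\mathcal Z-Z_0\subset\mathbb S_N .$$
Let $\xi$ be the $H$-projection of $W$ onto $\mathbb S_N$, and let $x_t$ be the projection of $\xi$ onto $tK$. Then
$$r_t=tZ_0+x_t,\qquad R(t)=at^2+\|x_t\|_H^2,\qquad (u_t)_N=H_{NN}(\xi-x_t).\tag{2}$$
In particular, $A(t)=A_G$ if and only if $\xi\in tK$. If $\xi\notin tK$ and $x_t$ lies in the relative interior of a facet of $tK$, then $A(t)$ has exactly one false edge.

Finally, define
$$\mathrm{df}_{\rm CV}(A)=|A|,\qquad \mathrm{df}_{\rm ACV}(A)=\sum_{e,f\in A}H_{ef}\Gamma_{ef}.$$

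**Lemma 2.1 (The limiting path).** *The function $R$ is continuous and strictly increasing. Almost surely there are knots $0=\tau_0<\tau_1<\dots<\tau_{L+1}=\infty$ such that $A(t)$ equals a fixed set $A_j$ on $(\tau_j,\tau_{j+1})$. The set $A_0$ contains all pairs, and consecutive sets differ by one pair. For $\bullet\in\{{\rm CV},{\rm ACV}\}$, the numbers*
$$c_j^\bullet=R(\tau_j)+2\,\mathrm{df}_\bullet(A_j),\qquad 0\le j\le L,$$
*are almost surely distinct.*

**Theorem 2.2 (Limit laws).** *For $\bullet\in\{{\rm CV},{\rm ACV}\}$, the support of $\widehat\Theta^{\lambda_\bullet}$ converges in distribution to $A_{j^*}$, where $j^*$ minimizes $c_j^\bullet$. For the oracle, with $\eta\sim\mathcal N(0,1)$ independent of $\xi$,*
$$P_*=\Pr\big(\eta>0,\ \sqrt a\,\xi\in\eta K\big).$$

Thus CV behaves like Mallows' $C_p$ evaluated at the knots of a lasso path [18]. ACV charges a different amount per edge, because it restricts the inverse Hessian to the support instead of inverting the restricted Hessian. All three penalties are $O_P(n^{-1/2})$, and the graph changes on that scale. Agreement of the penalties up to $o_P(1)$ therefore does not imply agreement of the graphs.

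## 3 An exact identity for projection paths

In this section $K$ is any full-dimensional polytope in $\mathbb R^d$, $\xi\sim\mathcal N(0,I_d)$, and $x_t$ is the projection of $\xi$ onto $tK$. A facet $F$ with outer unit normal $\nu_F$ lies in the hyperplane $\langle x,\nu_F\rangle=h_F$, and we call $h_F$ its offset. Let $T=\inf\{t>0:\xi\in tK\}$. For $0<t<T$, define
$$s_t=\|\xi-x_t\|,\qquad \nu_t=\frac{\xi-x_t}{s_t},\qquad y_t=\langle x_t,\nu_t\rangle,\qquad g_t=\|\xi\|^2-\|x_t\|^2 .$$
For a lasso, $s_t$ is the norm of the fit and $g_t$ is the reduction in the residual sum of squares. Write $\bar\Phi$ for the standard normal tail.

**Theorem 3.1 (One-facet identity).** *Suppose that $0\in\operatorname{int}K$. Then $\Psi_t=\bar\Phi(y_t+s_t)/\bar\Phi(y_t)$ is strictly increasing on $(0,T)$. For every $\alpha\in(0,1)$,*
$$\Pr\big(\exists\,t\in(0,T):\ \Psi_t=\alpha\text{ and }x_t\text{ lies in the relative interior of a facet of }tK\big)=\alpha .$$

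The statistic $\Psi_t$ is modeled on the spacing test [1, 13], which refines the covariance test [5]; see [2] for a graphical version of the latter. For a lasso with unit-norm columns, one-variable fits occur only between the two largest knots. Theorem 3.1 then reduces to the known uniformity of the spacing statistic.

For general polytopes, the Kac–Rice pivot for the first step [12] also involves an upper truncation point, so it gives no lower bound on the gain from that step. Theorem 3.1 accounts for all visits of the path to a facet, including those after variables have entered and left. The upper truncation then disappears.

**Corollary 3.2.** *Let $K$ be any full-dimensional polytope, and let $c>0$. Outside an event of probability at most $\Pr(\chi_1^2\le c)$, either $T=\infty$, or there are $t\in(0,T)$ and a facet $F$ with $h_F>0$ such that*
$$x_t\in\operatorname{relint}(tF),\qquad g_t>c,\qquad T^2-t^2\ge g_t/h_F^2 .$$

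This statement is nonasymptotic. For example, with any design of full column rank and a pure Gaussian noise response of known variance, the $C_p$-tuned lasso selects a nonempty model with probability at least $1-\operatorname{erf}(1)$.

## 4 Uniform inconsistency of CV

Return to the polytope $K$ of Section 2. Let $h>0$ be its largest facet offset, and put
$$\vartheta=(1+a/h^2)^{-1/2}<1,\qquad \iota=\max_{\{i,j\}\in N}|(Z_0)_{ij}| .$$
The condition $\iota<1$ is the signed form of the irrepresentability condition of [9]. We do not assume it.

**Theorem 4.1 (Ceilings).** *For every $p$ and every $\Sigma\succ0$ whose graph is not complete,*
$$0<P_*<\tfrac12,\qquad 0<P_{\rm CV}\le\operatorname{erf}(\vartheta)<\operatorname{erf}(1),\qquad P_{\rm ACV}\le\operatorname{erf}(\kappa\vartheta)<\operatorname{erf}(\kappa).$$
*Moreover, $\vartheta\le\sqrt2\,(1+\iota)\kappa/\sqrt{p+2|E|}$.*

Since $\operatorname{erf}(x)\le2x/\sqrt\pi$, it follows that
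$$P_{\rm ACV}\le\frac{1.6\,(1+\iota)\,\kappa^2}{\sqrt{p+2|E|}} .$$
For well-conditioned models satisfying irrepresentability, this bound tends to zero as $p$ grows, whereas (1) tends to one.

## 5 Sharpness: ACV does not inherit the ceiling

**Theorem 5.1 (Sharpness and separation).** *For every $\varepsilon>0$, each of the following holds for some Gaussian model with $\iota<1$.*

*(a) $P_*>\frac12-\varepsilon$, $\ P_{\rm CV}>\operatorname{erf}(1)-\varepsilon$, and $P_{\rm ACV}=0$.*

*(b) $P_{\rm ACV}>1-\varepsilon$ and $P_{\rm CV}<\varepsilon$.*

*Consequently, over all Gaussian models with a missing edge,*
$$\sup P_*=\tfrac12,\qquad \sup P_{\rm CV}=\operatorname{erf}(1),\qquad \sup P_{\rm ACV}=1,$$
*and none of these suprema is attained.*

The obstacle in both parts is the shrinkage cost $at^2$ in (2), which favors small penalties. We construct precision matrices whose dominant directions $w$ satisfy $w^\top Z_0w\approx0$, so that this cost nearly cancels. In part (b), the first false edge also receives a very large ACV charge.

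By moving slowly enough through the models of part (b) as $n$ grows, we obtain a sequence on which ACV is selection consistent and exact CV succeeds with probability tending to zero. The restriction to a fixed model in Theorem 3.2 of [6] is therefore necessary.

## 6 Examples

Suppose that exactly one edge $e=\{i,j\}$ is missing. Adding it increases $\mathrm{df}_{\rm CV}$ by $\Delta_{\rm CV}=1$. Since $\sum_fH_{ef}\Gamma_{ef}=1$, it changes $\mathrm{df}_{\rm ACV}$ by
$$\Delta_{\rm ACV}=2-H_{ee}\Gamma_{ee}=2-\Theta_{ii}\Theta_{jj}(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2).\tag{3}$$
If $\Delta_{\rm ACV}\le0$, then ACV returns the complete graph with probability tending to one.

If $\iota<1$, then $K=[-h_-,h_+]$ with $h_\pm>0$, and $R(T)=\xi^2(1+a/h_\pm^2)$ according to the sign of $\xi$. Theorem 2.2 gives, for $\bullet\in\{{\rm CV},{\rm ACV}\}$,
$$P_\bullet=\frac12\sum_\pm\operatorname{erf}\sqrt{\frac{\max(\Delta_\bullet,0)}{1+a/h_\pm^2}},\qquad P_*=\frac1{2\pi}\sum_\pm\arctan\frac{h_\pm}{\sqrt a}.\tag{4}$$

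**Two independent variables.** For $\Sigma=I_2$ we have $a=h_\pm^2=2$. Hence $P_*=1/4$ and $P_{\rm CV}=P_{\rm ACV}=\operatorname{erf}(1/\sqrt2)\approx0.683$. This attains the bound $\operatorname{erf}(\vartheta)$, while (1) gives $0.986$.

**A chain on three nodes.** For $\Sigma_{ij}=\rho^{|i-j|}$, formula (3) gives $\Delta_{\rm ACV}=2-(1+\rho^4)/(1-\rho^2)^2$. Thus $P_{\rm ACV}=0<P_{\rm CV}$ whenever $|\rho|\ge(2-\sqrt3)^{1/2}\approx0.518$.

## 7 Conclusion and limitations

In the large-sample limit, the graphical lasso tuned by leave-one-out CV fails more often than AIC does when offered one superfluous parameter, whatever the Gaussian model with a missing edge. The oracle has a lower ceiling, and ACV has no ceiling below one. Selection properties of one of these rules should not be inferred from those of another.

Our limits take $n\to\infty$ with $\Sigma$ fixed, and they do not cover non-Gaussian data or a fixed number of folds. The extremal models are ill-conditioned and their variables are not standardized. We have not determined the best ceiling for a prescribed $\kappa$, or for a prescribed $d\ge2$. For CV, a natural candidate in the latter problem is the success probability of AIC along $d$ nested extensions, which decreases to about $0.71$ [16].

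## A Analysis of the selected graph

### A.1 Proof of Lemma 2.1

**Monotonicity.** For any polytope $K$, the projection $x_t$ is continuous in $t$, and the face containing $x_t/t$ in its relative interior is constant on each of finitely many intervals. On the interval of a face $F$, the point $x_t$ is the projection of $\xi$ onto the affine hull of $tF$. Thus $x_t=\xi_F+t\,x_F$, with $\xi_F$ parallel to $F$ and $x_F$ orthogonal to $F$. It follows that
$$t\mapsto\|x_t\|\ \text{ is nondecreasing.}\tag{5}$$
Together with (2), this proves the claim about $R$.

**Knots.** Fix a sign pattern $\sigma\in\{-1,0,1\}^N$, extend it by $\operatorname{sign}\Theta$ on $A_G$, and let $A$ be its support. Define $u$ and $r=W-\Gamma u$ by the equations $u=0$ off $A$ and $r_{ij}=t\sigma_{ij}$ on $A$. Then $(u,r)=(u_t,r_t)$ whenever
$$\sigma_{ij}u_{ij}\ge0\ \text{ on }A\cap N,\qquad t\pm r_{ij}\ge0\ \text{ off }A,$$
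and for each $t$ some pattern satisfies these constraints.

Each constraint has the form $l(W)+\beta t\ge0$ with $l$ linear. For fixed $t$, the map $W\mapsto(u_A,r_{A^c})$ is an affine bijection. Hence the forms $l$ are nonzero, and forms belonging to different pairs are linearly independent. Outside finitely many hyperplanes in $W$, we therefore have three properties:

- no constraint is tight at $t=0$;
- at most one constraint of a given pattern is tight at any $t>0$;
- every tight constraint has $\beta\ne0$.

Each pattern is valid on an interval of $t$. At a positive endpoint, exactly one pair in $N$ has both $(u_t)_{ij}=0$ and $|(r_t)_{ij}|=t$. By continuity, this is the only pair that changes status. Since $u_0=HW$ has no zero entries, $A_0$ contains all pairs.

**Ties.** Replacing $W$ by $sW$, with $s>0$, preserves each $A_j$ and multiplies each $R(\tau_j)$ by $s^2$. The values $R(\tau_j)$ are distinct, so ties among the $c_j^\bullet$ occur at finitely many points of each ray. They have probability zero. ∎

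### A.2 Proof of Theorem 2.2

Put $D_i=S_i-S$, so that $S-S_{-i}=D_i/(n-1)$. The matrix $D=XX^\top-\Sigma$, with $X\sim\mathcal N(0,\Sigma)$, has covariance $2\Gamma$. By the central limit theorem, the law of large numbers and Skorokhod's representation, we may couple the samples so that almost surely:

- $\sqrt{n/2}\,(\Sigma-S)\to W$;
- the empirical law of the $D_i$ converges to the law of $D$, together with its second moments.

The second property implies $\max_i\|D_i\|=o(\sqrt n)$. Fix an outcome with these properties for which Lemma 2.1 holds. The remaining argument is deterministic.

**Local limits of the fits.** Let $\lambda=t_n\sqrt{2/n}$, where $t_n>0$ and $t_n\to t\in[0,\infty)$. Substitute $\Theta'=\Theta+\sqrt{2/n}\,u$ in the penalized objective, subtract its value at $\Theta$, and multiply by $n$. The resulting convex function converges locally uniformly to
$$\langle u,\Gamma u\rangle-2\langle W,u\rangle+2t\max_{Z\in\mathcal Z}\langle Z,u\rangle ,$$
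whose unique minimizer is $u_t$. Hence $\sqrt{n/2}\,(\widehat\Theta-\Theta)\to u_t$. The KKT equation $\widehat\Theta^{-1}=S+\lambda\widehat Z$ then gives $t_n\widehat Z\to r_t$. Both limits also hold for the leave-one-out fits, uniformly in $i$.

Let $A^-=A(t)$ and $A^+=A_G\cup\{\{i,j\}:|(r_t)_{ij}|=t\}$. For large $n$, all $n+1$ fits have the same nonzero signs on $A^-$ and vanish off $A^+$. If $t$ is not a positive knot, then $A^-=A^+$. If $t=\tau_j>0$, then $\{A^-,A^+\}=\{A_{j-1},A_j\}$.

Write $\ell_0=\min_{\Theta'}\ell(\Theta';S)$, and let $\Theta_i$ be the exact or approximate leave-one-out fits. Since $\sum_iD_i=0$, the normalized score is
$$C_n:=n(\text{score}-\ell_0)=\sum_i\{\ell(\Theta_i;S)-\ell_0\}+\sum_i\langle D_i,\Theta_i-\widehat\Theta\rangle .\tag{6}$$
In both cases $\max_i\|\Theta_i-\widehat\Theta\|=o(n^{-1/2})$. The first sum therefore tends to
$$\langle u_t,\Gamma u_t\rangle-2\langle W,u_t\rangle+\|W\|_H^2=R(t).$$

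**The ACV score.** Let $\widehat A=\operatorname{supp}\widehat\Theta$. The second sum in (6) equals
$$\frac1{n-1}\sum_i\big\langle \Pi D_i,\ \widehat\Theta(\Pi D_i)\widehat\Theta\big\rangle=2\operatorname{Tr}(H_{\widehat A\widehat A}\Gamma_{\widehat A\widehat A})+o(1).$$
Thus
$$C_n^{\rm ACV}=R(t)+2\,\mathrm{df}_{\rm ACV}(\widehat A)+o(1).\tag{7}$$

**The CV score.** Put $v_i=(n-1)(\widehat\Theta_{-i}-\widehat\Theta)$ and $\omega_i=(n-1)\lambda(\widehat Z_{-i}-\widehat Z)$. Subtracting the two KKT equations gives
$$\Gamma v_i+\omega_i=D_i+o(\|v_i\|),$$
uniformly in $i$. Monotonicity of the subgradient gives $v_{i,f}\,\omega_{i,f}\ge0$ for every pair $f$, so $\|v_i\|=O(\|D_i\|)$. Also, $v_i$ vanishes off $A^+$ and $\omega_i$ vanishes on $A^-$.

Let $\Gamma_\pm^{-1}$ be the inverse of $\Gamma_{A^\pm A^\pm}$, padded with zeros. If $A^-=A^+$, then $v_i=\Gamma_-^{-1}D_i+o(\|D_i\|)$, and hence
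$$C_n^{\rm CV}\to R(t)+2|A^-|.\tag{8}$$

Now suppose that $A^+=A^-\cup\{e\}$. Block inversion gives $\Gamma_+^{-1}=\Gamma_-^{-1}+q\otimes q$, where $q_e>0$. With $\zeta_i=\langle q,D_i\rangle$,
$$v_i=\Gamma_-^{-1}D_i+(\zeta_i-q_e\omega_{i,e})\,q+o(\|D_i\|).$$
Coordinate $e$ of this equation reads
$$v_{i,e}/q_e+q_e\omega_{i,e}=\zeta_i+o(\|D_i\|).$$
The two terms on the left do not have opposite signs. Thus $\zeta_i-q_e\omega_{i,e}=\theta_i\zeta_i+o(\|D_i\|)$ for some $\theta_i\in[0,1]$, and
$$C_n^{\rm CV}=R(t)+2|A^-|+\frac1n\sum_i\theta_i\zeta_i^2+o(1).\tag{9}$$

If $\widehat\Theta_e>0$, then $\omega_{i,e}\le0$ for every $i$. When $\zeta_i>0$, this forces $\omega_{i,e}=o(\|D_i\|)$, so we may take $\theta_i=1$. Symmetrically, if $\widehat\Theta_e<0$, we may take $\theta_i=1$ when $\zeta_i<0$. The variable $\langle q,D\rangle$ is centered and nondegenerate, so both its positive and negative parts have positive second moments. Consequently, **the average in (9) is bounded away from zero whenever $\widehat\Theta_e\ne0$.**

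**Boundedness of the selected penalties.** Taking $t$ slightly above $\tau_{j^*}$ in (7) and (8) shows that
$$\limsup_n\ \inf_\lambda C_n^\bullet\le c^\bullet_{j^*}.\tag{10}$$
For every $\lambda$, each term of the second sum in (6) is nonnegative. For ACV it is a positive semidefinite quadratic form in $D_i$. For CV this follows from the KKT equations and the monotonicity of $\Theta'\mapsto-\Theta'^{-1}$ and of the subgradient.

At $\lambda_{\rm CV}$, some leave-one-out fit $\Theta'$ therefore satisfies $\ell(\Theta';S)-\ell_0=O(1/n)$. At $\lambda_{\rm ACV}$ the full fit satisfies the same bound by convexity, since it is the average of the approximate fits; this observation is from [6].

The gap $\ell(\Theta';S)-\ell_0$ is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu$ of $S\Theta'$. Hence $\|\Theta'^{-1}-S\|=O(n^{-1/2})$, and the diagonal KKT equation gives $\lambda=O(n^{-1/2})$.

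**Identification of the selected graph.** Pass to any subsequence on which the selected $t_n$ converges to some $t$ and the selected support is constant. That support is some $A_j$ with $t\in[\tau_j,\tau_{j+1}]$.

For ACV, (7) gives a limit of at least $c_j^{\rm ACV}$, so $j=j^*$ by (10).

For CV, write $A^-=A_{j'}$ with $t\in[\tau_{j'},\tau_{j'+1}]$. Equations (8) and (9) give a lower limit of at least $c^{\rm CV}_{j'}$. The inequality is strict if the selected support differs from $A^-$. By (10), $j'=j^*$ and the selected support is $A_{j^*}$.

**The oracle.** With $\eta=\langle W,HZ_0\rangle/\sqrt a$,
$$n\{\ell(\widehat\Theta;\Sigma)-\ell(\Theta;\Sigma)\}\to\|W-r_t\|_H^2=\text{const}+(\sqrt a\,t-\eta)^2+\operatorname{dist}(\xi,tK)^2 .$$
The preceding eigenvalue argument, with $\Sigma$ in place of $S$, bounds the selected $t_n$. The limit is strictly convex in $t\ge0$, so $t_n$ converges to its minimizer $t_*$.

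Let $I=\{t>0:\xi\in tK\}$, which is an interval. If $\eta/\sqrt a$ is interior to $I$, then it equals $t_*$ and the selected graph is eventually $G$. If $\eta/\sqrt a\notin I$, then $t_*\notin I$, because the squared distance has derivative zero at every point of $I$. A false edge is then eventually selected. The boundary case has probability zero, since $\eta$ is independent of $\xi$. ∎

## B Analysis of projection paths

### B.1 Proof of Theorem 3.1

**Monotonicity.** Since $0\in\operatorname{int}K$, we have $y_t>0$. Also $g_t=(y_t+s_t)^2-y_t^2$. Thus $\log\Psi_t=\psi(s_t,g_t)$, where
$$\psi(s,g)=\log\bar\Phi(y+s)-\log\bar\Phi(y),\qquad y=\frac g{2s}-\frac s2,$$
on the domain $s>0$, $g\ge s^2$.

Let $\mu=\phi/\bar\Phi$ be the normal hazard rate. For $x>0$,
$$\frac1{\mu(x)}=\int_0^\infty e^{-xv-v^2/2}\,dv,\qquad \frac x{\mu(x)}=\int_0^\infty e^{-v-v^2/(2x^2)}\,dv .$$
Hence $\mu$ is strictly increasing and $\mu(x)/x$ is strictly decreasing. Differentiation gives
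$$\partial_g\psi=\frac{\mu(y)-\mu(y+s)}{2s}<0,\qquad \partial_s\psi=\frac{y\,\mu(y+s)-(y+s)\,\mu(y)}{s}<0.\tag{11}$$
The distance $s_t$ is strictly decreasing, because $tK\subset\operatorname{int}(t'K)$ for $t<t'$. By (5), $g_t$ is nonincreasing. Therefore $\Psi_t$ is strictly increasing.

**A transport map.** For $y>0$, define $s(y)>0$ by
$$\bar\Phi(y+s(y))=\alpha\,\bar\Phi(y).$$
The open cones $C_F=\bigcup_{t>0}\operatorname{relint}(tF)$, indexed by the facets, partition $\mathbb R^d$ up to a null set. For $w\in C_F$, put
$$\mathcal T(w)=w+s(\langle w,\nu_F\rangle)\,\nu_F .$$
On $C_F$, this map fixes the coordinates orthogonal to $\nu_F$. It sends the remaining coordinate $y$ to $y'=y+s(y)$, and $\phi(y')\,dy'=\alpha\,\phi(y)\,dy$. Hence
$$\Pr(\xi\in\mathcal T(C_F))=\alpha\Pr(\xi\in C_F).\tag{12}$$

**Injectivity.** Suppose that $\xi=\mathcal T(w)$ with $w\in\operatorname{relint}(tF)$. Then $\xi-w$ is an outer normal to $tK$ at $w$. It follows that $t<T$, $x_t=w$ and $\Psi_t=\alpha$. By strict monotonicity, $\xi$ determines $t$, and hence it determines $w$. Thus the sets $\mathcal T(C_F)$ are disjoint.

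Conversely, any $\xi$ in the event of the theorem equals $\mathcal T(x_t)$. The event is therefore the disjoint union of the sets $\mathcal T(C_F)$. Summing (12) over the facets proves the identity. ∎

### B.2 Proof of Corollary 3.2

First suppose that $0\in\operatorname{int}K$. Apply Theorem 3.1 with $\alpha=2\bar\Phi(\sqrt c)=\Pr(\chi_1^2>c)$. On its event, $s_t<\sqrt{g_t}$, and (11) gives
$$\alpha=e^{\psi(s_t,g_t)}>e^{\psi(\sqrt{g_t},\,g_t)}=2\bar\Phi(\sqrt{g_t}).$$
Hence $g_t>c$. Moreover, $y_t=th_F$ and $y_t+s_t=\langle\xi,\nu_F\rangle\le Th_F$. These give $g_t\le h_F^2(T^2-t^2)$.

For general $K$, let $h_0$ be its smallest positive facet offset. Let $K'$ be the convex hull of $K$ and a small cube centered at $0$ that lies in the open ball of radius $h_0$. Then $0\in\operatorname{int}K'$. Write $h_K$ for the support function of $K$. Any unit vector $\nu$ with $h_K(\nu)\ge h_0$ exposes the same face in $K$ and in $K'$.

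Suppose that $\xi\ne0$ and $T<\infty$. By minimality of $T$, some facet $F$ with $h_F>0$ satisfies $\langle\xi,\nu_F\rangle=Th_F$. Hence $s_t\ge(T-t)h_0$ for $t<T$. On the other hand,
$$t\,h_K(\nu_t)+s_t=\langle\xi,\nu_t\rangle\le T\,h_K(\nu_t).$$
Therefore $h_K(\nu_t)\ge h_0$ for every $t\in(0,T)$.

It follows that $x_t$ is also the projection of $\xi$ onto $tK'$, and that $T$ is the same for the two polytopes. If $x_t$ lies in the relative interior of a facet of $tK'$, that facet is exposed by $\nu_t$, so it is a facet of $tK$. The first case, applied to $K'$, completes the proof. ∎

## C Ceilings and their sharpness

### C.1 Proof of Theorem 4.1

The bounds on $P_*$ follow from Theorem 2.2, since $K$ is bounded and has nonempty interior. If $\xi\in\operatorname{int}(\varepsilon K)$ with $\varepsilon$ sufficiently small, then $R(T)<2$ and the limiting CV rule selects $A_G$. Thus $P_{\rm CV}>0$.

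**The charge for one edge.** Put $\varrho_{ef}=H_{ef}\Gamma_{ef}$. Since $H=\Gamma^{-1}$, we have $\sum_f\varrho_{ef}=1$ and $\varrho_{ee}\ge1$. For $e\notin A$,
$$\begin{aligned}\mathrm{df}_{\rm ACV}(A\cup\{e\})-\mathrm{df}_{\rm ACV}(A)&=1+\sum_{f\in A}\varrho_{ef}-\sum_{f\notin A\cup\{e\}}\varrho_{ef}\\&\le\sum_f|\varrho_{ef}|\le\|Hb_e\|\,\|\Gamma b_e\|\le\kappa^2 .\end{aligned}$$
One edge therefore increases $\mathrm{df}_\bullet$ by at most $\Delta$, where $\Delta=1$ for CV and $\Delta=\kappa^2$ for ACV.

**Comparison with a one-edge extension.** If $T=\infty$, then $A_G$ does not occur on the path. Otherwise it occurs almost surely on a single interval with left endpoint $T$, and its score is $R(T)+2\,\mathrm{df}_\bullet(A_G)$.

Apply Corollary 3.2 with $c=2\Delta\vartheta^2$. Outside an event of probability at most $\Pr(\chi_1^2\le c)=\operatorname{erf}(\sqrt\Delta\,\vartheta)$, either $T=\infty$ or there is $t<T$ with exactly one false edge and
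$$R(T)-R(t)=a(T^2-t^2)+g_t\ge(1+a/h^2)\,g_t>2\Delta .$$
The interval containing this $t$ has a smaller score than that of $A_G$. In either case $A_G$ is not selected, which proves both upper bounds.

**The bound on $\vartheta$.** We have
$$a\ge\frac{\|Z_0\|_F^2}{\sigma_{\max}(\Sigma)^2}\ge\frac{p+2|E|}{\sigma_{\max}(\Sigma)^2}.$$
The facets of $K$ have equations $\pm(Z_0+V)_{ij}=1$. On $\mathbb S_N$, the functional $V\mapsto V_{ij}$ has norm at least $\sigma_{\min}(\Sigma)/\sqrt2$, as is seen by evaluating it at $b_{\{i,j\}}$. Thus $h\le\sqrt2(1+\iota)/\sigma_{\min}(\Sigma)$. The claim follows from $\vartheta\le h/\sqrt a$. ∎

### C.2 Proof of Theorem 5.1(a)

Take nodes $1,2$ and two groups $B_+,B_-$ of $m\ge2$ nodes each, with indicator vectors $\mathbf 1_\pm$. Let $Q$ be the orthogonal projection onto the vectors that are supported on $B_+\cup B_-$ and sum to zero on each group. Define
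$$w_1=e_1+\frac{7}{2m}\mathbf 1_+-\frac1{2m}\mathbf 1_-,\qquad w_2=e_2+\frac{23}{4m}\mathbf 1_+-\frac7{4m}\mathbf 1_-,$$
$$\Theta=w_1w_1^\top+w_2w_2^\top+\frac{50}mQ+\epsilon I .$$
Then $\Theta_{12}=0$. Rows $1$ and $2$ are positive on $B_+$ and negative on $B_-$. All off-diagonal entries within $B_+\cup B_-$ are negative, because $(7/2)^2+(23/4)^2<50$. Thus $\{1,2\}$ is the only missing edge.

Let $Z\in\mathcal Z$ have $Z_{12}=1/2$. Its block on $B_+\cup B_-$ is $2I-\mathbf 1\mathbf 1^\top$. On these coordinates, $w_1$ and $w_2$ have $\ell_1$ norms $4$ and $15/2$, and coordinate sums $3$ and $4$. Up to errors of order $1/m$,
$$w_1^\top Zw_1=1+8-9,\qquad w_2^\top Zw_2=1+15-16,\qquad w_1^\top Zw_2=\tfrac12+4+\tfrac{15}2-12 .$$
All three right-hand sides are zero. In addition, $QZw_1=QZw_2=0$ and $QZQ=2Q$. At $\epsilon=0$, therefore,
$$\operatorname{Tr}(Z\Theta Z\Theta)=O(m^{-2})+(50/m)^2\cdot8(m-1)=O(1/m).$$

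Choose positive $\epsilon=\epsilon_m\to0$ fast enough that $\|Z\|_H^2=O(1/m)$. By orthogonality,
$$\|Z\|_H^2=a+2\Theta_{11}\Theta_{22}\big(\tfrac12-(Z_0)_{12}\big)^2,\qquad \Theta_{11}=\Theta_{22}=1+\epsilon .$$
Hence $a\to0$ and $(Z_0)_{12}\to1/2$. It follows that $\iota\to1/2$, $h_+\to1/\sqrt2$ and $h_-\to3/\sqrt2$. Formula (4) gives $P_{\rm CV}\to\operatorname{erf}(1)$ and $P_*\to1/2$.

Finally, Cauchy–Schwarz gives $1=(Z_0)_{ii}\le\sqrt a\,\Sigma_{ii}$. Thus $\Sigma_{11}\Sigma_{22}\ge1/a\to\infty$. By (3), $P_{\rm ACV}=0$ for large $m$. ∎

### C.3 Proof of Theorem 5.1(b)

**A clique with small shrinkage cost.** Fix $k\ge2$, and let $b=1+\sqrt2$. On a hub, indexed by $0$, and $k$ other nodes, define
$$w=\Big(1,\frac bk\mathbf 1\Big),\qquad v=\Big(1,-\frac1b\mathbf 1\Big),\qquad \Omega=ww^\top+\frac6kQ .$$
Here $Q$ projects onto the vectors that vanish at the hub and sum to zero. The matrix $\Omega$ is positive semidefinite, and its kernel is spanned by $v$.

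Since $b^2<6$, the sign matrix $Z$ of $\Omega$ has a positive hub row and equals $2I-\mathbf 1\mathbf 1^\top$ on the other nodes. From $1+2b-b^2=0$ we obtain $w^\top Zw=2b^2/k$. Also $QZw=0$ and $QZQ=2Q$. Therefore
$$\operatorname{Tr}(Z\Omega Z\Omega)=\frac{4b^4+144(k-1)}{k^2}\le\frac{144}k .$$

**The model.** Let $m\to\infty$ with $k$ fixed. Put $M=m^{1/4}$ and $\theta=\sqrt{km}$, and define
$$\Sigma_0=Mvv^\top+\theta^{-1}\Omega^+,\qquad \Sigma=\Sigma_0\oplus\Sigma_0\oplus I_m ,$$
where $\Omega^+$ is the pseudoinverse. Then $\Sigma_0^{-1}=\theta\Omega+vv^\top/(M\|v\|^4)$, which has sign matrix $Z$ for large $m$. The graph consists of two cliques and $m$ isolated nodes. Consequently $Z_0=\operatorname{sign}\Theta$, $\iota=0$, and $a\le(289+o(1))m$.

Matrices supported on different pairs of components are $H$-orthogonal. The projection onto $tK$ and the function $\mathrm{df}_{\rm ACV}$ both split over such pairs, and every contribution to $\mathrm{df}_{\rm ACV}$ is nonnegative. Also $T=\max_{\{i,j\}\in N}|W_{ij}|$.

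**The block joining the cliques.** This block of $r_t$ has $H$-norm at most that of the same block of $W$, which is $O_P(1)$. Since $\Sigma_0^{1/2}=\sqrt M\,vv^\top/\|v\|+O(\theta^{-1/2})$, the block equals
$$\rho_t\,vv^\top+O_P\big(\sqrt{M/\theta}\big)=\rho_t\,vv^\top+o_P(1)$$
for a scalar $\rho_t$, uniformly in $t$. The same expansion holds for the block of $W$. Each entry other than the hub–hub entry is therefore at most $1/b$ times that entry in absolute value, up to $o_P(1)$. With probability tending to one, all these other entries are inactive for every $t\ge1$.

The hub–hub entry of $W$ is $(1+o(1))M\zeta/\sqrt2$, where $\zeta\sim\mathcal N(0,1)$. The entries of $W$ on $N$ outside this block are uniformly $O_P(\sqrt{M\log m})=o_P(M)$. Hence, with probability tending to one:

- $T=(1+o(1))M|\zeta|/\sqrt2$;
- for $1\le t<T$, the hub–hub edge is active and is the only active edge between the cliques;
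- at $t=T/2$, it is the only false edge in the graph.

Since $R(T)-R(T/2)\ge\frac34aT^2\to\infty$ in probability, the last property gives $P_{\rm CV}\to0$.

**The ACV criterion.** The hub–hub edge alone contributes $(\Theta_{00}\Sigma_{00})^2\ge kmM^2$ to $\mathrm{df}_{\rm ACV}$. The part of $\xi$ involving at least one clique has dimension $O(m)$, so its squared norm is $O_P(m)$.

For pairs of isolated nodes, the coordinates $\xi_{ij}=\sqrt2\,W_{ij}$ are i.i.d. standard normal. Relative to the true graph, each such pair contributes $f_t(\xi_{ij})$ to the criterion, where
$$f_t(x)=2\cdot\mathbf 1\{x^2>2t^2\}-(x^2-2t^2)_+ .$$
Gaussian integration by parts gives $\mathbb Ef_t(\xi_{ij})=\mathbb E(|\xi_{ij}|-\sqrt2t)_+^2$. This is nonnegative for all $t$, and it is at least a constant $c_0>0$ for $t\le1$.

Both families in the definition of $f_t$ are pointwise monotone in $t$. They are therefore VC-subgraph classes, with square-integrable envelopes $2$ and $x^2$, and hence Donsker [14, Section 2.6]. Thus
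$$\sup_t\Big|\sum_{i<j}\{f_t(\xi_{ij})-\mathbb Ef_t(\xi_{ij})\}\Big|=O_P(m).$$

Write $C(t)=R(t)+2\,\mathrm{df}_{\rm ACV}(A(t))$. With probability tending to one, $aT^2\le145\,mM^2\zeta^2$. Combining the preceding bounds, we obtain, uniformly in $0<t<T$,
$$C(t)-C(T)\ge-145\,mM^2\zeta^2-O_P(m)+\begin{cases}2kmM^2,&t\ge1,\\[2pt] c_0\binom m2,&t<1.\end{cases}$$
Here $m\ll mM^2\ll m^2$. On the event $\zeta^2\le k/100$, the right-hand side is positive with probability tending to one, and the limiting ACV rule selects $A_G$. Therefore
$$\liminf_{m\to\infty}P_{\rm ACV}\ge\Pr(\zeta^2\le k/100).$$
Choosing first $k$ and then $m$ sufficiently large proves part (b). The statement about the three suprema follows from parts (a) and (b) together with Theorem 4.1. ∎
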